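# A Threshold Search Algorithm for Noisy Non-monotone Submodular Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimization of a submodular function $f=\mathbb E f_\omega$ on $n$ elements that is observed only by evaluating random submodular realizations $f_\omega$ of bounded range. We introduce a procedure called Chain Sample (ChS). Given any ordering of the ground set, ChS returns an unbiased estimate of all $n$ marginal gains along the ordering. The estimate has constant total second moment and costs $O(\log n)$ expected evaluations of one realization. Neither monotonicity nor preprocessing is needed. With ChS as a subroutine, we show that minimizing $f$ to additive error $\epsilon$ takes $\Theta(n\log n/\epsilon^2)$ evaluations. The previous upper bound was $O(n^2/\epsilon^2)$. The same number of evaluations gives the optimal ratio $1/2$ for unconstrained maximization, and this number is tight at fixed small $\epsilon$.

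## 1 Introduction

Let $U$ be a set of $n\ge2$ elements. A function $f:2^U\to\mathbb R$ is submodular if the marginal gain $\Delta f(X,u)=f(X\cup\{u\})-f(X)$ never increases as $X\subseteq U\setminus\{u\}$ grows. Many such functions are not monotone, including graph cuts and coverage net of cost. Their two basic optimization problems are submodular function minimization (SFM) and unconstrained submodular maximization (USM).

Often $f$ is an average over users, data points or simulations, and only noisy values are available. Chen, Xing and Crawford [5] observed that an algorithm need not estimate every marginal gain accurately. Their procedure Confident Sample draws only enough samples to compare one gain with a threshold. For USM it gives ratio $1/3$ with $\tilde O(n^3/\epsilon^2)$ samples in the worst case, and they note that it cannot support the randomized $1/2$-approximation. They also compare fresh sampling with drawing realizations beforehand and reusing them, and obtain similar worst-case bounds for both.

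This leaves the question of what a realization is worth if it can be evaluated a few times before it is discarded. For SFM and USM, the known algorithms need order $n^2/\epsilon^2$ evaluations in total, whether each realization is evaluated twice or $n$ times.

Our main insight is that logarithmically many evaluations of a realization are as useful as reading all its marginal gains. For a monotone function this is easy. Binary search for a random threshold among the values of the prefixes finds an element with probability proportional to its gain. Without monotonicity, gains cancel. For the cut function of one edge whose ends are adjacent in the ordering, every prefix except one has value zero. We show that submodularity always exposes such hidden gains on other chains of sets. The contributions are as follows.

1. In Section 3 we propose ChS, which estimates any vertex of the base polytope of a submodular function without bias from $O(\log n)$ evaluations (Theorems 1 and 2).

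2. We use ChS as a subroutine in two algorithms.

   (a) In Section 4 we solve noisy SFM with $O(n/\epsilon^2)$ realizations and $O(n\log n/\epsilon^2)$ evaluations. If each realization may be evaluated only $q$ times, the cost falls exponentially in $q$ until it is nearly linear (Theorem 3).

   (b) In Section 5 we obtain ratio $1/2$ for noisy USM at the same cost (Theorem 4).

3. In Section 6 we prove that both counts for SFM are optimal up to constant factors, and that the evaluation count for USM is optimal at fixed accuracy (Theorem 5).

4. In Section 7 we give consequences for exact oracles, online optimization and sums of submodular functions.

### 1.1 Related Work

The closest work is by Ito [12], who studied noisy SFM with $q$ evaluations per realization. For submodular realizations and $2\le q\le n$, Ito's algorithm has error $O(n/\sqrt{qT})$ after $T$ realizations. This amounts to $O(n^2/\epsilon^2)$ evaluations for every $q$. Ito's lower bound on the error is $\Omega(n/\sqrt{2^qT}+\sqrt{n/T})$, capped at a constant. Theorem 3 shows that the true dependence on $q$ is exponential. Access to evaluable realizations is also assumed in work on stochastic submodular maximization [14, 19].

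For an exact oracle, Chakrabarty, Lee, Sidford and Wong [4] and Axelrod, Liu and Sidford [2] developed fast subgradient methods, the latter using $\tilde O(n/\epsilon^2)$ evaluations. They compute one subgradient in full and then sample its changes, amortizing the cost over many steps on the same function. This does not apply when every step sees a new function. We borrow from them the idea of binary search on a difference of marginal gains whose sign is known.

The ratio $1/2$ for USM is due to Buchbinder, Feldman, Naor and Schwartz [3], and is optimal for polynomially many evaluations [7]. Roughgarden and Wang [18] and Harvey, Liaw and Soma [10] made that algorithm online. The latter result gives $O(n^2/\epsilon^2)$ evaluations in our setting. Quinn and Aggarwal [17] obtain $1/2$-regret $O(n^{2/3}T^{2/3})$ from one noisy value per round, which also needs order $n^2$ rounds to be nontrivial. The reduction to online linear optimization in Section 5 follows this line of work. What is new there is the estimator.

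ChS also uses a discrete form of Riesz's rising sun argument and the geometric resampling of Neu and Bartók [16].

## 2 Preliminary Definitions and Notations

We write $[k]=\{1,\dots,k\}$, $d=\lceil\log_2 n\rceil$ and $x^\pm=\max\{\pm x,0\}$. The vector $e_u$ is a unit vector, $\mathbf 1_X$ is an indicator vector, and $\|\cdot\|$ is the Euclidean norm. The map $\Pi$ clips every coordinate to $[0,1]$. A set function $h$ has *range at most $R$* if $\max h-\min h\le R$.

**Noise model.** The objective is $f=\mathbb E f_\omega$. Every realization $f_\omega$ is submodular and has range at most a known $R>0$. An algorithm may draw independent realizations. One *evaluation* returns $f_\omega(X)$ for a drawn realization and a chosen set $X$. An exact oracle is the case $f_\omega=f$.

This model assumes more than that of [5], where the noise has no structure. A noisy marginal gain in their sense is obtained from two evaluations of a fresh realization. Theorem 5 with $q=2$ shows that such samples alone cannot beat $\Omega(n^2)$.

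**Gain vector.** For an ordering $\pi=(u_1,\dots,u_n)$ of $U$, let $W_t=\{u_1,\dots,u_t\}$. The gain vector $g=g(h,\pi)$ has entries $g_{u_t}=\Delta h(W_{t-1},u_t)$. These vectors are the vertices of the base polytope [6], and they are subgradients of the Lovász extension [15]. If $h$ is submodular with range at most $R$, then $\|g\|_1\le2R$ (Lemma 12).

## 3 Chain Sampling Algorithm

In this section, $h$ is submodular with range at most $R$, the ordering $\pi$ is fixed, and $g=g(h,\pi)$. ChS is built from the following search, which we also apply to sequences that are not monotone.

> **Algorithm 1: Search**
>
> **Input:** $\phi:\{0,\dots,k\}\to\mathbb R$ with $\phi(0)<\phi(k)$.
> 1. Draw $\tau$ uniformly from $[\phi(0),\phi(k))$. Set $l=0$ and $r=k$.
> 2. While $r-l>1$, let $c=\lfloor(l+r)/2\rfloor$. Set $l=c$ if $\phi(c)\le\tau$, and $r=c$ otherwise.
> 3. Return $r$.

For $t\in[k]$, let $C(t)$ consist of $0$, $k$ and the midpoints visited when every step keeps $l<t\le r$. This set depends only on $t$ and $k$. It contains $t-1$ and $t$ and has at most $\lceil\log_2k\rceil+2$ members. Call $t$ *clear for $\phi$* if every $c\in C(t)$ satisfies
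$$\phi(c)\le\phi(t-1)\ \text{ when } c<t,\qquad \phi(c)\ge\phi(t)\ \text{ when } c\ge t .$$
Lemma 6 shows that a clear position with $\phi(t)>\phi(t-1)$ is returned with probability exactly
$$p_\phi(t)=\frac{\phi(t)-\phi(t-1)}{\phi(k)-\phi(0)}.$$

We now describe ChS. It splits $U$ at random into $A$ and $B$. For $u=u_t$, define
$$a_u=\Delta h(A\cap W_{t-1},u),\qquad b_u=\Delta h\big((B\cup W_{t-1})\setminus\{u\},u\big).$$
Submodularity gives $b_u\le g_u\le a_u$. Let $m_u$ be the point of $[b_u,a_u]$ closest to zero, and write
$$g_u=(g_u-m_u)+m_u^+-m_u^- .$$

The first term is the part of the gain that is sensitive to the other elements. It is found by searching the nondecreasing sequence
$$D(t)=h(A\cap W_t)-h(B\cup W_t),\qquad 0\le t\le n .$$

The other two terms survive any reordering of $B$, so we may shuffle $B$ to separate gains that cancel. Let $h_+(X)=h(X)$ and $h_-(X)=h(U\setminus X)$. Both are submodular with range at most $R$. Given a sign $\sigma$ and an ordering of $B$ with prefixes $V_0,\dots,V_k$, where $k=|B|$, define
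$$\phi_\lambda(t)=h_\sigma(V_t)+\lambda t/k .$$
The drift $\lambda t/k$ makes most positions clear. A factor $N$ compensates for those that are not.

> **Algorithm 2: Chain Sample (ChS)**
>
> **Input:** $h,\pi,R$.
> 1. Put each element in $A$ or $B$ independently, each with probability $1/2$.
> 2. Draw $\sigma$ uniformly from $\{0,+,-\}$.
> 3. If $\sigma=0$:
>    - If $D(n)=D(0)$, return $0$.
>    - Let $t=\mathrm{Search}(D)$ and $u=u_t$.
>    - Return $6\,(g_u-m_u)\,e_u/p_D(t)$.
> 4. Otherwise:
>    - If $B=\emptyset$, return $0$.
>    - Choose $\lambda$, and draw a uniformly random ordering of $B$.
>    - Let $t=\mathrm{Search}(\phi_\lambda)$, and let $u$ be the element in position $t$.
>    - Compute $N$, and return $6\,\sigma N m_u^\sigma\, e_u/p_{\phi_\lambda}(t)$.

Function values are computed only when they are needed. There are two rules for $\lambda$ and $N$.

**Rule I.** Take $\lambda=4R$. If $t$ is not clear, set $N=0$. Otherwise draw fresh uniform orderings of $B$ until the position of $u$ is clear, and let $N$ be the number of draws.

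**Rule II.** Draw $j$ uniformly from $[d]$ and take $\lambda=2^jR$. Set $N=d$ if $j$ is the least $i\in[d]$ for which $t$ is clear for $\phi_{2^iR}$. Otherwise set $N=0$.

**Theorem 1.** *With Rule I, ChS makes at most $3d+10$ evaluations of $h$ in expectation. Its output $\hat g$ has at most one nonzero entry, and for every $u\in U$,*
$$\mathbb E\,\hat g_u=g_u,\qquad \mathbb E\,\hat g_u^2\le90R\,|g_u| .$$
*In particular, $\mathbb E\|\hat g\|^2\le180R^2$.*

The second moment has the same order as the worst-case value of $\|g\|^2$ itself.

Our second result puts a hard limit on the number of evaluations. For an integer $\ell\ge1$, cut $\pi$ into $K=\lceil n/2^\ell\rceil$ consecutive blocks of size at most $2^\ell$. Pick a block $Z$ uniformly, and let $W$ be the set of elements before it. Run ChS with Rule II, and with $\ell$ in place of $d$, on the function $X\mapsto h(W\cup X)$ for $X\subseteq Z$. Multiply the result by $K$. We call this procedure $\mathrm{ChS}_\ell$.

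**Theorem 2.** *$\mathrm{ChS}_\ell$ always makes at most $2\ell+6$ evaluations. Its output satisfies $\mathbb E\hat g=g$ and $\mathbb E\|\hat g\|^2\le60\,\ell^2\lceil n/2^\ell\rceil R^2$.*

Both theorems are proved in Appendix A. From now on, $G^2$ denotes the bound on $\mathbb E\|\hat g\|^2$ for the sampler in use.

## 4 Submodular Minimization

### 4.1 Algorithm Description

Sampled Subgradient Descent (SSD) is projected subgradient descent on the Lovász extension, as in [11], with subgradients supplied by ChS. It takes a parameter $s\in[n]$ and competes with all sets of size at most $s$. The choice $s=n$ gives general SFM.

> **Algorithm 3: SSD**
>
> **Input:** $\epsilon,s$.
> 1. Set $x_1=0$, $\eta=\epsilon/G^2$ and $T=\lceil sG^2/\epsilon^2\rceil$.
> 2. For $j=1,\dots,T$:
>    - Let $S_j=\{u:x_{j,u}>\tau_j\}$, with $\tau_j$ uniform on $[0,1]$.
>    - Let $\pi_j$ list $U$ in nonincreasing order of $x_j$.
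>    - Run the sampler on a fresh realization and $\pi_j$ to get $\hat g_j$.
>    - Set $x_{j+1}=\Pi(x_j-\eta\hat g_j)$.
> 3. Return $S_j$ for a uniformly random $j\in[T]$.

### 4.2 Theoretical Guarantee

**Theorem 3.** *For $0<\epsilon\le R$, the output of SSD satisfies $\mathbb E f(S)\le\min_{|X|\le s}f(X)+\epsilon$. Its cost is as follows.*

1. *With Rule I, it draws $\lceil180sR^2/\epsilon^2\rceil$ realizations, and its expected number of evaluations is*
$$O\!\left(\frac{sR^2\log n}{\epsilon^2}\right).$$
2. *Let $q\ge8$ and $\ell=\min\{\lfloor q/2\rfloor-3,\,d\}$. With $\mathrm{ChS}_\ell$, it evaluates each realization at most $q$ times, and its total number of evaluations is*
$$O\!\left(\frac{sR^2}{\epsilon^2}\Big(\log^3n+\frac{q^3\,n}{2^{q/2}}\Big)\right).$$

The proof is in Appendix B.

A high-probability guarantee follows in the usual way when some minimizer has size at most $s$. The error is then nonnegative, so by Markov's inequality it is at most $2\epsilon$ with probability at least $1/2$. Run SSD $\lceil\log_2(2/\delta)\rceil$ times. Estimate $f(S)-f(\emptyset)$ for each output from $O(R^2\epsilon^{-2}\log(2/\delta))$ realizations, and keep the best. By Hoeffding's inequality, the error is at most $4\epsilon$ with probability at least $1-\delta$.

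## 5 Non-monotone Submodular Maximization

We now assume $f\ge0$ and fix a listing $u_1,\dots,u_n$ of $U$. The double greedy algorithm of [3] decides the elements one at a time. It weighs the gain of adding $u_i$ to a growing set against the gain of deleting it from a shrinking set.

If the final set is $S$, the gains of all the decisions actually taken appear, up to sign, in a single gain vector. Its ordering $\pi(S)$ lists $S$ by increasing index and then $U\setminus S$ by decreasing index. Sampled Double Greedy (SDG) therefore learns all $n$ inclusion probabilities together, with one call to ChS per round.

> **Algorithm 4: SDG**
>
> **Input:** $\epsilon$.
> 1. Set $y_1=(\tfrac12,\dots,\tfrac12)$, $\eta=2\epsilon/(9G^2)$ and $T=\lceil nG^2/\epsilon^2\rceil$.
> 2. For $j=1,\dots,T$:
>    - Put each $u_i$ in $S_j$ independently with probability $p_i=\tfrac14+\tfrac12y_{j,i}$.
>    - Run the sampler on a fresh realization and $\pi(S_j)$ to get $\hat g$.
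>    - Set $\hat v_{j,i}=\frac{1-p_i}{p_i}\hat g_{u_i}$ if $u_i\in S_j$, and $\hat v_{j,i}=\frac{p_i}{1-p_i}\hat g_{u_i}$ otherwise.
>    - Set $y_{j+1}=\Pi(y_j+\eta\hat v_j)$.
> 3. Return $S_j$ for a uniformly random $j\in[T]$.

**Theorem 4.** *For $0<\epsilon\le R$, the output of SDG satisfies $\mathbb E f(S)\ge\frac12\max f-\epsilon$. Both cost bounds of Theorem 3 hold with $s=n$.*

The proof is in Appendix C.

## 6 Lower Bounds

The next theorem allows an algorithm to store realizations, return to them in any order, and decide adaptively how often to evaluate each one.

**Theorem 5.** *There are constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $1\le q\le\infty$. Consider any algorithm that evaluates each realization at most $q$ times.*

1. *Suppose $0<\epsilon\le R/8$ and the algorithm guarantees $\mathbb E f(S)\le\min f+\epsilon$ on every instance. Then its worst-case expected number of evaluations is at least*
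$$c\,\frac{R^2}{\epsilon^2}\Big(n\log n+\frac{n^2}{2^q}\Big),$$
*and its worst-case expected number of realizations is at least $c\,nR^2/\epsilon^2$.*
2. *Suppose the algorithm guarantees $\mathbb E f(S)\ge\frac12\max f-R/256$ on every nonnegative instance. Then its worst-case expected number of evaluations is at least $c\,(n\log n+n^2/2^q)$.*

Part 1 is due to Ito [12] for algorithms that spend $q$ evaluations on each realization in turn. The proof in Appendix D covers adaptive allocation and USM. It follows the method used for estimation under communication constraints [1, 9].

Theorems 3 and 5 together show that noisy SFM takes $\Theta(nR^2\epsilon^{-2}\log n)$ evaluations and $\Theta(nR^2\epsilon^{-2})$ realizations, and that one algorithm attains both. They also show that nearly linear cost needs $\log_2n-O(\log\log n)$ evaluations per realization, and that $2\log_2n+O(1)$ suffice.

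Two gaps remain. The decay rate in $q$ lies between $2^{-q/2}$ and $2^{-q}$. For USM, we do not determine the dependence on $\epsilon$.

## 7 Applications

**Exact oracles.** Suppose $f$ has a minimizer of size at most $s$. Theorem 3 finds an $\epsilon$-approximate minimizer with $O(sR^2\epsilon^{-2}\log n)$ expected evaluations. The dependence on $n$ is only logarithmic. To our knowledge, a sublinear bound was previously known only for integer-valued functions [2]. The exact algorithm of Graur, Jiang and Sidford [8] uses $\tilde O(n\,\mathrm{poly}(s))$ evaluations. If $f$ is integer-valued and $|f|\le M$, taking $\epsilon=1/3$ gives an exact minimizer with probability at least $2/3$ from $O(sM^2\log n)$ expected evaluations.

**Online optimization.** Let an adversary fix submodular functions $f_1,\dots,f_T$ of range at most $R$. In round $j$ the learner commits to $S_j$ and may then evaluate $f_j$. The proofs of Theorems 3 and 4 bound each round separately, so they hold with $f_j$ in place of $f$ in round $j$. Taking $\epsilon=G\sqrt{n/T}$ gives regret $O(R\sqrt{nT})$ for minimization, and the same $1/2$-regret for nonnegative maximization. These are the full-information rates of [10, 11], now with $O(\log n)$ expected evaluations per round instead of order $n$.

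**Sums.** Let $f=\sum_if_i$, where each $f_i$ is submodular with range at most a known $R_i>0$, and put $R=\sum_iR_i$. Draw the realization $(R/R_i)f_i$ with probability $R_i/R$. Theorems 3 and 4 then count evaluations of single terms. Suppose also that $f_i\ge0$ and $R_i=O(\max f_i)$. A uniformly random set attains a quarter of each maximum in expectation [7], so $R=O(\max f)$. Hence $O(n\log n/\epsilon^2)$ term evaluations give a $(1/2-\epsilon)$-approximation, however many terms there are.

# Appendix

## A Appendix for Section 3

We first compute the probability that Search returns a clear position. We then show that each term in the decomposition of $g_u$ is dominated by a jump of a searched sequence, and that a shuffled element is usually in a clear position. These facts give the moments of each branch of ChS. The arguments use only that $d\ge1$ and $2^d\ge|U|$.

### A.1 Additional Lemmas

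**Lemma 6.** *Any position $t$ returned by Search satisfies $\phi(t)>\phi(t-1)$. If $t$ is clear and $\phi(t)>\phi(t-1)$, then Search returns $t$ with probability $p_\phi(t)$.*

*Proof.* The loop preserves $\phi(l)\le\tau<\phi(r)$. So $t$ can be returned only if $\tau\in[\phi(t-1),\phi(t))$.

Suppose $t$ is clear. Since $0,k\in C(t)$, this interval lies inside $[\phi(0),\phi(k))$. For $\tau$ in the interval and $c\in C(t)$, we have $\phi(c)\le\tau$ exactly when $c<t$. Every step therefore keeps $l<t\le r$, and $t$ is returned. ∎

**Lemma 7.** *The following hold for every split $(A,B)$.*

1. *The values $a_u,b_u,m_u$ do not depend on which side contains $u$. Moreover, $|g_u-m_u|\le a_u-b_u$ and $|g_u-m_u|+|m_u|=|g_u|$.*
2. *$D(t)-D(t-1)$ equals $a_{u_t}-b_{u_t}\ge0$ if $u_t\in A$, and equals $0$ otherwise. Also $D(n)-D(0)\le2R$.*
3. *Let $\sigma\in\{+,-\}$, $u\in B$ and $m_u^\sigma>0$. Then $\Delta h_\sigma(X,u)\ge m_u^\sigma$ for every $X\subseteq B\setminus\{u\}$.*

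*Proof.* (1) The sets defining $a_u$ and $b_u$ are unchanged when $u$ changes sides. Both $g_u$ and $m_u$ lie in $[b_u,a_u]$. Since $m_u$ is the point of this interval closest to zero, it lies between $0$ and $g_u$.

(2) If $u_t\in A$, step $t$ adds $u_t$ to both sets in the definition of $D$. Otherwise it changes neither set. Finally,
$$D(n)-D(0)=[h(A)-h(\emptyset)]+[h(B)-h(U)]\le2R .$$

(3) Let $u=u_t$. If $m_u>0$, then $m_u=b_u$. Since $X\subseteq(B\cup W_{t-1})\setminus\{u\}$, submodularity gives $\Delta h(X,u)\ge b_u$.

If $m_u<0$, then $m_u=a_u$. The set $Y=U\setminus(X\cup\{u\})$ contains $A$, so $\Delta h(Y,u)\le a_u$. Hence $\Delta h_-(X,u)=-\Delta h(Y,u)\ge m_u^-$. ∎

**Lemma 8.** *Fix $B$, a sign $\sigma$, an element $u\in B$ and $\lambda>0$. In a uniformly random ordering of $B$, the position of $u$ fails to be clear for $\phi_\lambda$ with probability at most $2R/\lambda$. If $\lambda\ge|B|R$, every position is clear.*

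*Proof.* Let $k=|B|$. Condition on the relative order of $B\setminus\{u\}$, and let its prefixes be $X_0,\dots,X_{k-1}$. The position $t$ of $u$ is still uniform on $[k]$. For $0\le c\le k-1$, put
$$y_c=h_\sigma(X_c)+\lambda c/k,\qquad y'_c=h_\sigma(X_c\cup\{u\})+\lambda c/k .$$
Neither sequence depends on $t$. We have $\phi_\lambda(c)=y_c$ for $c<t$, and $\phi_\lambda(c)=y'_{c-1}+\lambda/k$ for $c\ge t$. Thus $t$ is clear whenever
$$y_{t-1}=\max_{c\le t-1}y_c\qquad\text{and}\qquad y'_{t-1}=\min_{c\ge t-1}y'_c .$$

Consider the indices at which $y$ is strictly below its running maximum. They form maximal runs $\{l+1,\dots,r\}$. On such a run the running maximum is $y_l$, so $y_r<y_l$. This means
$$h_\sigma(X_l)-h_\sigma(X_r)>\lambda(r-l)/k .$$
Different runs use disjoint steps of the chain $X_0\subset\dots\subset X_{k-1}$. By Lemma 12, applied to $h_\sigma$ on $B\setminus\{u\}$, the decreases along this chain total at most $R$. So the runs contain at most $kR/\lambda$ indices.

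Likewise, the indices at which $y'$ exceeds some later value form maximal runs $\{l,\dots,r-1\}$ with $y'_l>y'_r$. The function $X\mapsto h_\sigma(X\cup\{u\})$ is submodular with range at most $R$. By the same argument, these runs also contain at most $kR/\lambda$ indices. A union bound proves the first claim.

If $\lambda\ge kR$, then $\phi_\lambda$ is nondecreasing, so every position is clear. ∎

Let $6z^\sigma$ denote the output of branch $\sigma$. Put $\beta=15$ for Rule I and $\beta=5d^2$ for Rule II.

**Lemma 9.** *Condition on the split $(A,B)$. For every $u\in U$,*
$$\mathbb E z^0_u=(g_u-m_u)\mathbf 1[u\in A],\qquad \mathbb E (z^0_u)^2\le2R\,|g_u-m_u|\,\mathbf 1[u\in A].$$
*For $\sigma\in\{+,-\}$,*
$$\mathbb E z^\sigma_u=\sigma\, m_u^\sigma\,\mathbf 1[u\in B],\qquad \mathbb E (z^\sigma_u)^2\le\beta R\, m_u^\sigma\,\mathbf 1[u\in B].$$

*Proof.* Since $D$ is nondecreasing, all its positions are clear. Let $u=u_t$. If $D(t)=D(t-1)$, then $t$ is never returned. In that case $u\in B$ or $g_u=m_u$, so the claims about $z_u^0$ hold.

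Otherwise $u\in A$, and $t$ is returned with probability $p_D(t)$. By Lemma 7,
$$p_D(t)\ge\frac{a_u-b_u}{2R}\ge\frac{|g_u-m_u|}{2R}.$$
The mean of $z^0_u$ is $g_u-m_u$, and its second moment is $(g_u-m_u)^2/p_D(t)\le2R|g_u-m_u|$.

Now fix a sign $\sigma$, and let $w=m_u^\sigma$. We may assume $u\in B$ and $w>0$, because otherwise $z_u^\sigma=0$. Both rules have $\lambda\ge2R$, so
$$0<\phi_\lambda(k)-\phi_\lambda(0)\le\lambda+R .$$
Let $t$ be the position of $u$. By Lemma 7(3), the jump of $\phi_\lambda$ at $t$ is at least $w$. Hence $p_{\phi_\lambda}(t)\ge w/(\lambda+R)$.

Let $N_u$ be the value that the rule would assign to $N$ if Search returned $t$. It is determined by $\lambda$, the ordering and any fresh orderings, and it is zero unless $t$ is clear. Condition on these and average over $\tau$ using Lemma 6. This gives
$$\mathbb E z_u^\sigma=\sigma w\,\mathbb E N_u,\qquad \mathbb E(z_u^\sigma)^2=w^2\,\mathbb E\!\left[\frac{N_u^2}{p_{\phi_\lambda}(t)}\right]\le w\,\mathbb E\big[N_u^2(\lambda+R)\big].$$
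It remains to show that $\mathbb EN_u=1$ and $\mathbb E[N_u^2(\lambda+R)]\le\beta R$.

*Rule I.* Let $\rho$ be the probability that the position of $u$ is clear. By Lemma 8, $\rho\ge1/2$. The variable $N_u$ is the indicator of this event times an independent geometric variable with success probability $\rho$. Therefore
$$\mathbb EN_u=1,\qquad \mathbb EN_u^2=\rho\cdot\frac{2-\rho}{\rho^2}\le3 .$$
Since $\lambda+R=5R$, the bound follows.

*Rule II.* Let $J$ be the least $i\in[d]$ for which $t$ is clear for $\phi_{2^iR}$. It exists by Lemma 8, because $2^d\ge k$. It is independent of the drawn index $j$, and $N_u=d\,\mathbf 1[j=J]$. So $\mathbb EN_u=1$.

For $i\ge2$, the event $J=i$ implies that $t$ is not clear for $\phi_{2^{i-1}R}$. By Lemma 8 it has probability at most $2^{2-i}$. Hence $(2^i+1)\Pr(J=i)\le5$ for all $i\ge1$, and
$$\mathbb E\big[N_u^2(\lambda+R)\big]=dR\sum_{i=1}^d(2^i+1)\Pr(J=i)\le5d^2R .\qquad∎$$

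### A.2 Proof of Theorems 1 and 2

By Lemma 7(1), $m_u$ is independent of the side containing $u$. Each branch has probability $1/3$, and each side has probability $1/2$. Lemma 9 therefore gives
$$\mathbb E\hat g_u=6\cdot\tfrac13\cdot\tfrac12\;\mathbb E\big[(g_u-m_u)+m_u^+-m_u^-\big]=g_u$$
and
$$\mathbb E\hat g_u^2\le36\cdot\tfrac13\cdot\tfrac12\;\mathbb E\big[2R|g_u-m_u|+\beta R|m_u|\big]\le6\beta R\,|g_u| .\tag{1}$$

We next count evaluations. Branch $0$ reads at most $d+2$ values of $D$, at two evaluations each. These evaluations determine $a_u$ and $b_u$, and two more determine $g_u$. The total is at most $2d+6$.

A signed branch uses at most $d+2$ evaluations for the search and four for $m_u$. The search has read $h_\sigma(V_c)$ for all $c\in C(t)$. So whether $t$ is clear can be decided for every $\lambda$ at no further cost. Under Rule II, every branch thus uses at most $2d+6$ evaluations.

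Rule I also tests fresh orderings, at most two in expectation by Lemma 8. Each test costs at most $d+2$ evaluations. Every branch therefore has expected cost at most $3d+10$. Together with (1) and $\|g\|_1\le2R$, this proves Theorem 1.

For Theorem 2, the function $X\mapsto h(W\cup X)$ on a block $Z$ is submodular with range at most $R$. Its gain vector is the restriction of $g$ to $Z$. Each block is picked with probability $1/K$ and scaled by $K$, so the estimate is unbiased. By (1), $\mathbb E\hat g_u^2\le30\ell^2KR|g_u|$. Summing over $u$ completes the proof. ∎

## B Appendix for Section 4

*Proof of Theorem 3.* Fix $X$ with $|X|\le s$, and let $g_j=g(f,\pi_j)$. Condition on the history before round $j$. The set $S_j$ is a prefix of $\pi_j$, and it contains $u$ with probability $x_{j,u}$. Hence the conditional mean of $f(S_j)$ is $f(\emptyset)+\langle g_j,x_j\rangle$. By Lemma 12, $f(X)\ge f(\emptyset)+\langle g_j,\mathbf 1_X\rangle$.

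The gain vector is linear in the function, so the conditional mean of $\hat g_j$ is $g_j$. It follows that
$$\mathbb Ef(S_j)-f(X)\le\mathbb E\langle\hat g_j,x_j-\mathbf 1_X\rangle .$$
Average over $j$ and apply Lemma 13, with $\|x_1-\mathbf 1_X\|^2\le s$:
$$\mathbb Ef(S)-f(X)\le\frac{s}{2\eta T}+\frac{\eta G^2}{2}\le\epsilon .$$

Part 1 now follows from Theorem 1. In part 2, each realization is evaluated at most $2\ell+6\le q$ times. By Theorem 2, the total is $O(sR^2\epsilon^{-2}\ell^3\lceil n/2^\ell\rceil)$. If $\ell=d$, the ceiling equals $1$. Otherwise it is at most $2n/2^\ell=O(n2^{-q/2})$. ∎

## C Appendix for Section 5

The analysis rests on a linear form of the double greedy inequality of [3]. Fix $y\in[0,1]^n$, and let $S$ contain each $u_i$ independently with probability $p_i=\frac14+\frac12y_i$. Define
$$X_i=S\cap\{u_1,\dots,u_{i-1}\},\qquad Y_i=X_i\cup\{u_{i+1},\dots,u_n\},$$
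$$\alpha_i=\mathbb E\,\Delta f(X_i,u_i),\qquad \beta_i=-\mathbb E\,\Delta f(Y_i,u_i),\qquad v_i=(1-p_i)\alpha_i-p_i\beta_i .$$
Both $X_i$ and $Y_i$ are independent of the event $u_i\in S$. Submodularity gives $\alpha_i+\beta_i\ge0$.

**Lemma 10.** *For every $O\subseteq U$, we have $f(O)-2\,\mathbb Ef(S)\le\langle v,\mathbf 1_O-y\rangle$.*

*Proof.* Add the elements of $S$ to $\emptyset$ in index order, and delete the elements outside $S$ from $U$ in index order. This gives
$$\mathbb Ef(S)=f(\emptyset)+\sum_ip_i\alpha_i=f(U)+\sum_i(1-p_i)\beta_i .$$
Since $f\ge0$,
$$\mathbb Ef(S)\ge\tfrac12\sum_i\big[p_i\alpha_i+(1-p_i)\beta_i\big].\tag{2}$$

Now transform $O$ into $S$ one element at a time, in index order. When $u_i$ is processed, the current set without $u_i$ lies between $X_i$ and $Y_i$. So deleting $u_i$ loses at most $\Delta f(X_i,u_i)$, and inserting it loses at most $-\Delta f(Y_i,u_i)$. With $o=\mathbf 1_O$, we get
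$$f(O)-\mathbb Ef(S)\le\sum_i\big[o_i(1-p_i)\alpha_i+(1-o_i)p_i\beta_i\big].\tag{3}$$

Substituting $y_i=2p_i-\frac12$ verifies the identity
$$o_i(1-p_i)\alpha_i+(1-o_i)p_i\beta_i-\tfrac12\big[p_i\alpha_i+(1-p_i)\beta_i\big]=(o_i-y_i)v_i-2\big(p_i-\tfrac12\big)^2(\alpha_i+\beta_i).$$
The right side is at most $(o_i-y_i)v_i$. Subtracting (2) from (3) proves the lemma. ∎

*Proof of Theorem 4.* The entry of $g(f,\pi(S))$ at $u_i$ is $\Delta f(X_i,u_i)$ if $u_i\in S$, and $\Delta f(Y_i,u_i)$ otherwise. Given the history before round $j$, the mean of $\hat v_{j,i}$ is therefore
$$p_i\cdot\frac{1-p_i}{p_i}\,\alpha_i-(1-p_i)\cdot\frac{p_i}{1-p_i}\,\beta_i=v_i ,$$
where all quantities are taken at $y=y_j$. Since $p_i\in[\frac14,\frac34]$, both multipliers are at most $3$. So $\mathbb E\|\hat v_j\|^2\le9G^2$.

Let $O$ maximize $f$, and note that $\|y_1-\mathbf 1_O\|^2=n/4$. Apply Lemma 10 in each round, and Lemma 13 to the vectors $-\hat v_j$. For the output $S$, this gives
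$$f(O)-2\,\mathbb Ef(S)\le\frac{n}{8\eta T}+\frac{9\eta G^2}{2}\le2\epsilon .$$
The cost is counted as in Appendix B. ∎

## D Appendix for Section 6

We first bound the information carried by yes/no questions about samples from a hidden distribution. We then embed this problem in SFM and USM.

Fix $0<\gamma\le\frac12$, and let $\theta$ be uniform on $\{\pm1\}^n$. Given $\theta$, samples $\omega_1,\omega_2,\dots$ are drawn independently from
$$P_\theta(i,z)=\frac{1+\gamma z\theta_i}{2n},\qquad (i,z)\in[n]\times\{\pm1\}.$$
An algorithm adaptively asks yes/no questions, each about one sample and at most $q$ about any sample. It then outputs $S$. Let $Q<\infty$ be the expected number of questions, and let $Q_0\le Q$ be the expected number of samples questioned. Mutual information is measured in nats.

**Lemma 11.** *The output satisfies*
$$I(\theta;S)\le\gamma^2\min\left\{8Q_0,\ \frac{2^{q+1}Q}{n},\ \frac{20Q}{\log_2n}\right\}.$$

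*Proof.* Each of the three bounds is linear in $Q$ or $Q_0$. So we may condition on the algorithm's coins and assume that it is deterministic.

Let $\mathcal T$ be the string of answers. Let $E_r$ be the set of values of $\omega_r$ consistent with the answers about it, and put $p_r=P_\theta(E_r)$. Given $\theta$, the probability of $\mathcal T$ is $\prod_rp_r$. At every time, the conditional law of $\omega_r$ is $P_\theta(\cdot\mid E_r)$. Sums over $r$ below run over the questioned samples.

Let $\theta^i$ be $\theta$ with coordinate $i$ flipped, and let
$$\xi_{r,i}=\frac{P_{\theta^i}(E_r)}{p_r}-1\in\left[-\tfrac23,\,2\right].$$
Independence of the coordinates of $\theta$ and convexity of relative entropy give
$$I(\theta;\mathcal T)\le\sum_iI(\theta_i;\mathcal T\mid\theta_{-i})\le\frac12\sum_i\mathbb E\sum_r-\ln(1+\xi_{r,i}).$$

Given $\theta$, the sum $\sum_r\xi_{r,i}$ evolves as a martingale as questions are asked. It starts at zero and has bounded increments. Since $Q<\infty$, its final mean is zero. Also $-\ln(1+\xi)\le-\xi+\xi^2$ for $\xi\ge-\frac23$. Hence $I(\theta;\mathcal T)\le\frac12\mathbb E\sum_{r,i}\xi_{r,i}^2$.

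We have $|\xi_{r,i}|\le\gamma/(np_r)$, and $\xi_{r,i}\ne0$ for at most $|E_r|$ indices $i$. Every point has mass at least $1/(4n)$, so $|E_r|\le4np_r$. Therefore
$$I(\theta;S)\le I(\theta;\mathcal T)\le2\gamma^2\,\mathbb E\sum_r\frac1{np_r}.\tag{4}$$

The first bound follows from (4), because $np_r\ge\frac14$.

For the second, let $q_r$ count the questions asked so far about $\omega_r$. A question splits $E_r$ into at most two parts, so it at most doubles $1/p_r$ in conditional expectation. Thus $2^{-q_r}/p_r$ is a nonnegative supermartingale, equal to $1$ until $\omega_r$ is questioned. It follows that
$$\mathbb E\big[p_r^{-1}\,\mathbf 1[\omega_r\text{ is questioned}]\big]\le2^q\Pr(\omega_r\text{ is questioned}).$$
Sum over $r$ and apply (4).

For the third, treating $p_r\ge n^{-1/2}$ and $p_r<n^{-1/2}$ separately gives
$$\frac1{np_r}\le\frac1{\sqrt n}+\frac{8\log_2(1/p_r)}{\log_2n}.$$
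The mean of $\sum_r\log_2(1/p_r)$ is the entropy of $\mathcal T$ given $\theta$, in bits. This is at most $Q$, because the possible answer strings form a prefix code. Since $n^{-1/2}\le2/\log_2n$, inequality (4) gives the third bound. ∎

*Proof of Theorem 5.* By scaling, assume $R=1$. We may also assume that the expected number of evaluations is finite on every instance. Let $\chi_i(S)$ be $1$ if $u_i\in S$ and $-1$ otherwise, and put $\rho=\frac1n\sum_i\theta_i\chi_i(S)$.

If $S$ were independent of $\theta$, then $\sqrt n\rho$ would be $1$-sub-Gaussian. We would then have $\mathbb Ee^{-n\rho/2}\le e^{n/8}$ and $\mathbb Ee^{n\rho^2/4}\le\sqrt2$. For the actual output, the Donsker–Varadhan inequality therefore gives
$$I(\theta;S)\ge-\frac n2\,\mathbb E\rho-\frac n8,\qquad I(\theta;S)\ge\frac n4\,\mathbb E\rho^2-\ln\sqrt2 .\tag{5}$$

*Part 1.* Take $\gamma=4\epsilon$. For $\omega=(i,z)$, let $f_\omega(S)=(1+z\chi_i(S))/2$. This function is modular and takes values in $\{0,1\}$, so each evaluation is a yes/no question. Its mean is $f(S)=(1+\gamma\rho)/2$, and so
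$$f(S)-\min f=2\epsilon(1+\rho).$$
The guarantee forces $\mathbb E\rho\le-\frac12$. By (5), $I(\theta;S)\ge n/8$. Lemma 11 now gives
$$Q_0\ge\frac{n}{1024\,\epsilon^2},\qquad Q\ge\frac{n^2}{256\cdot2^q\,\epsilon^2},\qquad Q\ge\frac{n\log_2n}{2560\,\epsilon^2}.$$
These are averages over $\theta$, so they also bound the worst case.

*Part 2.* Take $\gamma=\frac12$. A realization consists of two independent samples $(i,z)$ and $(i',z')$, with
$$f_\omega(S)=\mathbf 1[z=1,\ u_i\in S]\cdot\mathbf 1[z'=-1,\ u_{i'}\notin S].$$
This is either zero or the cut function of one directed edge, so it is submodular. An evaluation is simulated by one question about each of the two samples. The mean is
$$f(S)=\Big(\sum_{u_i\in S}\frac{1+\theta_i/2}{2n}\Big)\Big(\sum_{u_i\notin S}\frac{1-\theta_i/2}{2n}\Big).$$
The two factors sum to $(1+\rho/2)/2$, so $f(S)\le(1+\rho/2)^2/16$.

Let $\mu$ be the fraction of coordinates with $\theta_i=1$. The set of these elements has value $\frac9{16}\mu(1-\mu)$, which has mean $\frac9{64}(1-\frac1n)$. The guarantee therefore implies
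$$\Big(1+\tfrac12\sqrt{\mathbb E\rho^2}\Big)^2\ge\frac{17}{16}-\frac9{8n}.$$
For $n\ge100$ this gives $\mathbb E\rho^2\ge1/400$. By (5), $I(\theta;S)\ge n/1600-\ln\sqrt2$. For large $n$, Lemma 11 then yields $Q=\Omega(n\log n+n^2/2^q)$. The expected number of evaluations is $Q/2$. ∎

## E Technical Lemmas

**Lemma 12** (see [6, 13]). *Let $h$ be submodular and $g=g(h,\pi)$. For every $X\subseteq U$,*
$$h(U)-h(U\setminus X)\le\langle g,\mathbf 1_X\rangle\le h(X)-h(\emptyset).$$
*If $h$ has range at most $R$, then $\sum_ug_u^+\le R$ and $\sum_ug_u^-\le R$.*

*Proof.* By submodularity,
$$h(X)-h(\emptyset)=\sum_{u_t\in X}\Delta h(X\cap W_{t-1},u_t)\ge\langle g,\mathbf 1_X\rangle .$$
For the lower bound, apply this to $U\setminus X$ and subtract from $\langle g,\mathbf 1_U\rangle=h(U)-h(\emptyset)$. For the last claim, take $X$ to be the set of positive entries, and then the set of negative entries. ∎

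**Lemma 13** (Zinkevich [20]). *Let $x_1\in[0,1]^n$ and $x_{j+1}=\Pi(x_j-\eta v_j)$, where $\eta>0$ and the vectors $v_j$ are arbitrary. For every $x\in[0,1]^n$,*
$$\sum_{j=1}^T\langle v_j,x_j-x\rangle\le\frac{\|x_1-x\|^2}{2\eta}+\frac\eta2\sum_{j=1}^T\|v_j\|^2 .$$

*Proof.* Clipping does not increase the distance to $x$. Hence
$$\|x_{j+1}-x\|^2\le\|x_j-x\|^2-2\eta\langle v_j,x_j-x\rangle+\eta^2\|v_j\|^2 .$$
Sum over $j$ and divide by $2\eta$. ∎
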